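\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cond}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\inv}{^{-1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
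\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Fluctuations of the entries of a sample precision matrix\\
up to the square case under a sharp tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hat\bS=n\inv\bS^{1/2}\bX_n\bX_n^\top\bS^{1/2}$, where the $p\times n$ matrix $\bX_n$ has i.i.d.\ centered entries of unit variance. We approximate the law of the reciprocal of a diagonal entry of $\hat\bS\inv$ by that of an explicit sample mean multiplied by an independent beta variable. The approximation holds in Kolmogorov distance, uniformly over all $p\le n$ and all positive definite $\bS$, if and only if $t^3\PR(|x_{11}|>t)\to0$ (the degenerate case $x_{11}^2=1$ is excluded here). Under the same tail condition we determine the joint fluctuations of finitely many diagonal and off-diagonal entries. Normal, stable and inverse Wishart limits occur, as do convolutions of normal and stable laws. The proof starts from an infinite sample and removes the observations one at a time. Exchangeability provides two exact identities along the way, which remain effective when $n-p$ is small.
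\end{abstract}

\section{Introduction}

Partial correlations, standard errors of regression coefficients and minimum variance portfolios are all computed from the entries of an inverse covariance matrix. When the number $p$ of variables is comparable to the number $n$ of observations, the sample version $\hat\bS\inv$ of this matrix is biased and the classical delta method gives the wrong variance. The eigenvalues of $\hat\bS$ are well understood in this regime; see \citet{mp} for their limiting distribution and \citet{bs} for linear spectral statistics. Individual entries of $\hat\bS\inv$ also depend on the eigenvectors. For normal data their distribution follows from Wishart theory \citep{muirhead}.

For non-normal data, \citet{dd22} proved a central limit theorem (CLT) for diagonal entries of $\hat\bS\inv$. They assume that $\bS$ is diagonal, that $p/n\to y\in[0,1)$, and that the data have a continuous law with a finite fourth moment. \citet{ce} had treated differences of linear spectral statistics of $\hat\bS$ and a minor, for $\bS=\bI$ and moments of all orders. \citet{dd23} extended this to non-diagonal $\bS$ under five moments. Their result covers diagonal entries of $\hat\bS\inv$ if $y\in(0,1)$ and the spectrum of $\bS$ stays away from $0$ and $\infty$. A parallel line of work concerns bilinear forms in functions of $\hat\bS$; see \citet{bmp}, \citet{pz}, \citet{ors}, \citet{yang} and, for elliptical data, \citet{yz}. These papers assume at least four moments, and they reach the function $1/x$ only when the spectrum is separated from the origin. At the other end of the range, \citet{tv} obtained the limit of a diagonal entry for $p=n$ and $\bS=\bI$ under a high moment assumption.

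We give one approximation which covers every $p\le n$ and every positive definite $\bS$, and we determine exactly for which distributions it is valid. The condition is
\begin{equation}\label{T}
\lim_{t\to\infty}t^3\,\PR(|x_{11}|>t)=0,
\end{equation}
which is weaker than the existence of a third moment. If $n-p\to\infty$, the fluctuation of an entry splits into two asymptotically independent parts. The first is the sum of i.i.d.\ variables predicted by the delta method, and it may be heavy-tailed. The second is caused by the dimension and is always normal. If $n-p$ is fixed, the limit is an inverse Wishart law. When \eqref{T} fails, we exhibit a bias which is at least of the order $n^{-1/2}$ of the normal part.

Our argument keeps $p$ fixed and lets the sample size $k$ decrease from $\infty$ to $n$. Given the unordered sample, the observation removed at each step is uniformly distributed. This makes the logarithm of a rescaled diagonal entry a reverse martingale up to a small error, and all errors can be bounded in terms of $k-p$ alone.

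We mention the origin of some ingredients. The algebra behind the removal step is that of reverse iterative volume sampling \citep{dw}, where the observations are removed with non-uniform probabilities. The only deep result from random matrix theory that we use is the bound of \citet{liv} on the smallest singular value. For fixed $n-p$ we use the idea of \citet{tv} to project a few rows onto a delocalized subspace and apply the classical CLT. Condition \eqref{T} has appeared before for sample correlation matrices. \citet{lpxz} showed that it is necessary and sufficient for the universal CLT for their linear spectral statistics, and \citet{llxz} proved the logarithmic law under it. Those results do not resolve the finer scale on which a single entry of the inverse fluctuates.

Section \ref{sec_main} states the results, first for one diagonal entry and then for several entries. Sections \ref{sec_proof1} and \ref{sec_proof2} contain the proofs, and Section \ref{sec_concl} lists open questions. The estimates for heavy-tailed quadratic forms are collected in Appendix \ref{app}.

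\section{Limit theorems for entries of the sample precision matrix}\label{sec_main}

Let $(x_{ij})_{i,j\ge1}$ be i.i.d.\ real random variables with $\E x_{11}=0$ and $\E x_{11}^2=1$. Their law is fixed and may have atoms. For $1\le p\le n$, put $\bx_j=(x_{1j},\dots,x_{pj})^\top$, $\bX_n=(\bx_1,\dots,\bx_n)$ and
\[
m=n-p+1,\qquad \bW_n=\bX_n\bX_n^\top,\qquad \bG_n=\bW_n\inv .
\]
For a nonrandom positive definite matrix $\bS\in\R^{p\times p}$, the sample covariance matrix and the sample precision matrix are
\[
\hat\bS=n\inv\bS^{1/2}\bW_n\bS^{1/2},\qquad \hat\bS\inv=n\,\bS^{-1/2}\bG_n\bS^{-1/2}.
\]
The matrix $\bW_n$ is singular with probability at most $e^{-cn}$ (Lemma \ref{lem_liv}). On this event we set $\bG_n=m\inv\bI$. We define the unit vectors $\bu_q$ and, for any unit vector $\bu$, the sample mean $s_n(\bu)$ by
\[
\bu_q=(u_{q1},\dots,u_{qp})^\top=\frac{\bS^{-1/2}\be_q}{\sqrt{(\bS\inv)_{qq}}},\qquad
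s_n(\bu)=\frac1n\sum_{j=1}^n(\bu^\top\bx_j)^2 .
\]
Then $(\hat\bS\inv)_{qq}/(\bS\inv)_{qq}=n\,\bu_q^\top\bG_n\bu_q$. Let $B_n\sim\operatorname{Beta}(m/2,(p-1)/2)$ be independent of the data, with $B_n=1$ if $p=1$. We write $d_K(Y,Z)=\sup_t|\PR(Y\le t)-\PR(Z\le t)|$.

\begin{theorem}[Uniform approximation of a diagonal entry]\label{thm_main}
Assume that $\PR(x_{11}^2=1)<1$. Then
\begin{equation}\label{main}
\lim_{n\to\infty}\ \sup_{1\le q\le p\le n}\ \sup_{\bS}\
d_K\left(\frac{(\bS\inv)_{qq}}{(\hat\bS\inv)_{qq}},\ B_n\,s_n(\bu_q)\right)=0
\end{equation}
holds if and only if \eqref{T} holds. The inner supremum runs over all positive definite $p\times p$ matrices.
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item For normal data, both variables in \eqref{main} have the law of $\chi^2_m/n$. In general, the law of the data and the matrix $\bS$ enter only through $s_n(\bu_q)$. The search for limit laws is thus reduced to the classical theory of sums of independent variables.
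\item The exclusion of random signs is used only for sequences with $p/n\to0$, where the limiting variance in Corollary \ref{cor_four} may vanish. All results below include random signs.
\item The necessity of \eqref{T} refers to the uniform statement. We prove it with $p=\lfloor n/2\rfloor$ and a vector $\bu_q$ whose coordinates have equal modulus. We do not claim that \eqref{T} is necessary for each particular sequence of matrices $\bS$.
\end{enumerate}
\end{remark}

To describe concrete limits, we put
\[
T_{ij}=\frac{\sqrt m}{\sqrt{(\bS\inv)_{ii}(\bS\inv)_{jj}}}\Big(\frac mn(\hat\bS\inv)_{ij}-(\bS\inv)_{ij}\Big),\qquad
\varrho_{ij}=\bu_i^\top\bu_j=\frac{(\bS\inv)_{ij}}{\sqrt{(\bS\inv)_{ii}(\bS\inv)_{jj}}}.
\]
The dimension, the matrix $\bS$ and all indices may depend on $n$.

\begin{corollary}\label{cor_four}
Let $\nu_4=\E x_{11}^4<\infty$, $m\to\infty$ and $p/n\to y\in[0,1]$. Any fixed number of the variables $T_{ij}$ converge jointly to a centered normal vector. The limiting covariance of $T_{ij}$ and $T_{i'j'}$ is
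\[
\lim_{n\to\infty}\Big\{\varrho_{ii'}\varrho_{jj'}+\varrho_{ij'}\varrho_{ji'}+(\nu_4-3)(1-y)\sum_{t=1}^pu_{it}u_{jt}u_{i't}u_{j't}\Big\},
\]
provided that these limits exist.
\end{corollary}

For diagonal $\bS$ we have $\bu_q=\be_q$, and the case $y<1$ gives Theorems 2.1 and 2.2 of \citet{dd22}. For $y\in(0,1)$ the corollary overlaps with the results on bilinear forms quoted in the introduction and with \citet{dd23}, who also allow complex and non-identically distributed entries. Those results cover neither $y=1$ nor the following cases with infinite fourth moment.

\begin{corollary}\label{cor_heavy}
Assume \eqref{T} and $m\to\infty$.
\begin{enumerate}
\item[(a)] If $m^{3/4}\sum_t|u_{qt}|^3=O(\sqrt n)$, then $T_{qq}\cond\mathcal N(0,2)$. In particular, this holds for every $\bS$ if $m=O(n^{2/3})$.
\item[(b)] Let $\bS$ be diagonal and $\PR(|x_{11}|>t)\sim ct^{-\alpha}$ with $c>0$ and $3<\alpha<4$. Let $\zeta$ be the $\alpha/2$-stable limit of $n^{-2/\alpha}\sum_{j\le n}(x_{1j}^2-1)$, and put $\kappa_n=\sqrt m\,n^{2/\alpha-1}$. If $\kappa_n\to\kappa<\infty$, then $T_{qq}\cond N-\kappa\zeta$, where $N\sim\mathcal N(0,2)$ is independent of $\zeta$. If $\kappa_n\to\infty$, then $T_{qq}/\kappa_n\cond-\zeta$.
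\end{enumerate}
\end{corollary}

The corollaries and the sufficiency part of Theorem \ref{thm_main} follow from our second theorem, which describes joint fluctuations. For a unit vector $\bu$ let
\[
\Delta_n(\bu)=\log(m\,\bu^\top\bG_n\bu)+s_n(\bu)-1 .
\]

\begin{theorem}\label{thm_joint}
Assume \eqref{T}, fix $r\ge1$, and let $p=p_n\le n$.
\begin{enumerate}
\item[(a)] Let $m\to\infty$, and let $\bw_1,\dots,\bw_r\in\R^p$ be nonrandom unit vectors. For all $c,c'\in\R^r$,
\begin{align*}
&\E\exp\Big\{\ii\sqrt m\sum_{\nu}\big(c_\nu\Delta_n(\bw_\nu)+c'_\nu s_n(\bw_\nu)\big)\Big\}\\
&\qquad=\exp\Big\{-\frac pn\sum_{\nu,\nu'}c_\nu c_{\nu'}(\bw_\nu^\top\bw_{\nu'})^2\Big\}\,
\E\exp\Big\{\ii\sqrt m\sum_\nu c'_\nu s_n(\bw_\nu)\Big\}+o(1).
\end{align*}
\item[(b)] Let $m$ be fixed, and let $\bU\in\R^{p\times r}$ be nonrandom with $\bU^\top\bU=\bI_r$. As $n\to\infty$, the matrix $(\bU^\top\bG_n\bU)\inv$ converges in distribution to the Wishart law with $m+r-1$ degrees of freedom and scale matrix $\bI_r$.
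\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) says that $\sqrt m\,\Delta_n$ is asymptotically normal and independent of $\sqrt m(s_n-1)$. The latter sequence need not be tight. Off-diagonal entries are obtained by polarization. Part (b) gives the law of any fixed block of $\hat\bS\inv$ if the columns of $\bU$ span the corresponding vectors $\bu_q$.
\end{remark}

\section{Proof of Theorem \ref{thm_main}}\label{sec_proof1}

We write $\lesssim$ for an inequality up to a constant which does not depend on the dimension, the sample size or the unit vectors involved. The positive constants $c,C$ may change from line to line. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The classical inequalities used below can be found in \citet{petrov} and \citet{blm}. In this section we take Theorem \ref{thm_joint} for granted. Its proof uses only Lemma \ref{lem_liv} and the bound \eqref{vbe} from here.

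Under \eqref{T}, the von Bahr--Esseen inequality and \eqref{mom} give, for all unit vectors $\bu$,
\begin{equation}\label{vbe}
\E|s_k(\bu)-1|^{7/5}\lesssim k^{-2/5}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We prove sufficiency in Step 1 and necessity in Steps 2 and 3.

\subsubsection*{Step 1: From characteristic functions to the Kolmogorov distance}
Assume \eqref{T} and take any sequence of dimensions $p$ and unit vectors $\bu$. We have to compare $(n\bu^\top\bG_n\bu)\inv$ with $B_ns_n(\bu)$. Passing to subsequences, we may assume that $p/n\to y$ and that $m$ is constant or tends to infinity.

If $m$ is constant, then $(\bu^\top\bG_n\bu)\inv\cond\chi_m^2$ by Theorem \ref{thm_joint}(b), and $nB_ns_n(\bu)\cond\chi^2_m$ by \eqref{vbe}. The limit is continuous, so the Kolmogorov distance tends to zero.

Let $m\to\infty$ and $Y_n=\sqrt m(s_n(\bu)-1)$. The increasing map $t\mapsto\sqrt m\log(nt/m)$ takes each of the two variables to the form $Y_n+Z_n$, with
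\[
Z_n=-\sqrt m\,\Delta_n(\bu)\qquad\text{and}\qquad Z_n=\sqrt m\log(nB_n/m)+o_\PR(1),
\]
respectively. Here we used $(s_n(\bu)-1)^2=O_\PR(n^{-4/7})$. By Theorem \ref{thm_joint}(a) in the first case, and by the CLT for the beta law in the second,
\begin{equation}\label{cf}
\E e^{\ii sY_n+\ii tZ_n}-e^{-yt^2}\E e^{\ii sY_n}\to0\qquad(s,t\in\R).
\end{equation}
Let $N\sim\mathcal N(0,2y)$ be independent of $Y_n$. It suffices to deduce from \eqref{cf} that $d_K(Y_n+Z_n,Y_n+N)\to0$.

Suppose that $y>0$. Since $Z_n\cond N$, we can change $Z_n$ on events of vanishing probability so that $\sup_n\E|Z_n|<\infty$. The density of $Y_n+N$ is bounded uniformly in $n$. Esseen's smoothing inequality gives, for every $M>0$,
\[
d_K(Y_n+Z_n,Y_n+N)\lesssim\int_{-M}^M\frac{|\E e^{\ii t(Y_n+Z_n)}-\E e^{\ii t(Y_n+N)}|}{|t|}\,dt+\frac1{M\sqrt y}.
\]
The integrand is at most $\E|Z_n|+\E|N|$ and tends to zero for $t\neq0$. We let $n\to\infty$ and then $M\to\infty$.

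Suppose that $y=0$. Then $Z_n=o_\PR(1)$, and it is enough to show that
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\sup_t\PR(|Y_n-t|\le\delta)=0 .
\]
As $m/n\to1$, this follows from the Kolmogorov--Rogozin inequality if there is $\delta_0>0$ with $\PR(|(\bu^\top\bx_1)^2-t|\le\delta_0)\le1-\delta_0$ for all $p$, $\bu$ and $t$. Assume that there is no such $\delta_0$. By uniform integrability, $\bu^\top\bx_1$ then converges in law to a random sign along some sequence of unit vectors. The CLT rules out $\max_i|u_i|\to0$. Hence a random sign has the law of $cx_{11}+\xi$ with $c\ne0$ and $\xi$ independent of $x_{11}$. A sum of two independent nonconstant variables has at least three points in its support, so $\xi$ is constant. This forces $x_{11}^2=1$, which was excluded.

\subsubsection*{Step 2: A lower bound for the bias}
Assume that \eqref{T} fails. Let $p=\lfloor n/2\rfloor$, and let $\bu$ be uniform on $\{\pm p^{-1/2}\}^p$ and independent of everything else. The statistics under consideration are even in $\bu$. Moreover, a unit vector with $u_1>0$ is the first column of the positive definite matrix $\bu\bu^\top/u_1+\bI-\be_1\be_1^\top$, which may serve as $\bS^{-1/2}$. After averaging over $\bu$, statement \eqref{main} would therefore imply
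\begin{equation}\label{contra}
d_K\big(m\,\bu^\top\bG_n\bu,\ m/(nB_ns_n(\bu))\big)\to0 .
\end{equation}

Let $\br_1,\dots,\br_p\in\R^n$ be the rows of $\bX_n$, and put $z_i=\|\br_i\|^2/n$ and $\mu=\E\min(z_1,4)$. Then $\mu\le1$ and $\mu\to1$. Since $n\PR(x_{11}^2>4n)\to0$ and \eqref{T} fails, there is $\delta>0$ such that, along a subsequence,
\begin{equation}\label{big}
\PR(z_1>4)\ge\PR\big(\max_{j\le n}x_{1j}^2>4n\big)\ge\tfrac12n\PR(x_{11}^2>4n)\ge2\delta n^{-1/2}.
\end{equation}
We work along this subsequence. By Lemma \ref{lem_liv} there is $\kappa\in(0,1/2)$ such that $\lambda_{\min}(\bW_n/m)\ge\kappa$ with probability $1-O(e^{-cn})$. Let $f(t)=1/t$ for $t\ge\kappa$, continued by its tangent on $[0,\kappa]$. This function is positive, bounded, decreasing, convex and Lipschitz. The variable $\xi_n=\bu^\top f(\bW_n/m)\bu$ equals $m\bu^\top\bG_n\bu$ with probability tending to one.

Given $\bX_n$, the variable $\xi_n$ has mean $p\inv\tr f(\bW_n/m)$ and variance at most $2f(0)^2/p$. By interlacing, replacing a column changes the trace by at most $2f(0)$. The Efron--Stein inequality thus yields $\Var\xi_n\lesssim1/n$.

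Let $\bP$ be the projection onto the orthogonal complement of $\br_2,\dots,\br_p$. Since $(\bG_n)_{11}=1/(\br_1^\top\bP\br_1)$ for invertible $\bW_n$, we have
\[
\E\xi_n=\E\big[f(\bW_n/m)_{11}\big]=\E f(\br_1^\top\bP\br_1/m)+O(e^{-cn}).
\]
The matrix $\E\bP$ commutes with all permutation matrices, lies between $\mathbf 0$ and $\bI$, and has trace $m+o(1)$. Hence $\E\bP\preceq n\inv(m+C)\bI+n\inv\mathbf 1\mathbf 1^\top$. Jensen's inequality given $\br_1$ and the Lipschitz property show that $\E\xi_n\ge\E f(z_1)-C/n$. The tangent of $f$ at $\mu$ has value at most $-2$ at the point $4$. Therefore
\[
f(z)\ge\frac2\mu-\frac{\min(z,4)}{\mu^2}+1_{\{z>4\}},\qquad z\ge0 .
\]
With \eqref{big} we obtain $\E\xi_n\ge1/\mu+\delta n^{-1/2}$ for large $n$. Thus, with probability tending to one,
\begin{equation}\label{low}
\sqrt n\,(m\,\bu^\top\bG_n\bu-1/\mu)\ge\delta+\eta_n,\qquad\text{where }\E\eta_n=0,\ \E\eta_n^2\lesssim1 .
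\end{equation}

\subsubsection*{Step 3: Comparison with the approximating variable}
We have
\[
s_n(\bu)\ge s^-:=\frac1p\sum_{i}\min(z_i,4)+\frac1n\sum_{i\ne j}u_iu_j\br_i^\top\br_j .
\]
The variables $s^-$ and $nB_n/m$ are independent. Their means are $\mu$ and $1$, and their variances are $O(1/n)$. So their product has mean $\mu$ and variance $O(1/n)$. A Taylor expansion gives, with probability tending to one,
\begin{equation}\label{up}
\sqrt n\Big(\frac m{nB_ns_n(\bu)}-\frac1\mu\Big)\le\eta_n'+o_\PR(1),\qquad\text{where }\E\eta'_n=0,\ \E\eta_n'^2\lesssim1 .
\end{equation}
Apply the increasing function $\chi_M(t)=\max(-M,\min(t,M))$ to the left sides of \eqref{low} and \eqref{up}. As $|\chi_M(t)-t|\le t^2/M$, the first expectation is at least $\delta-C/M+o(1)$ and the second is at most $C/M+o(1)$. By \eqref{contra} their difference tends to zero. This is impossible for large $M$.
\end{proof}

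\begin{proof}[Proof of Corollary \ref{cor_four}]
The variables $(\bw^\top\bx_1)^4$ are uniformly integrable over all unit vectors $\bw$. This is seen by splitting $x_{11}$ into a bounded centered part and a centered part of small fourth moment. Pass to a subsequence along which all inner products and sums below converge. By Lindeberg's theorem, the variables $\sqrt m(s_n(\bw_\nu)-1)$ are jointly asymptotically normal. The covariance belonging to $\bw,\bw'$ is the limit of
\[
(1-y)\Big\{2(\bw^\top\bw')^2+(\nu_4-3)\sum_tw_t^2w_t'^2\Big\}.
\]
By Theorem \ref{thm_joint}(a) and the delta method, the same holds for $\sqrt m(m\bw_\nu^\top\bG_n\bw_\nu-1)$, with $2y(\bw^\top\bw')^2$ added to the covariance. Apply this to the nonzero vectors among $\bu_i\pm\bu_j$, after normalization, and polarize.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_heavy}]
We may assume that $p/n\to y$. For (a), write $\bu=\bu_q$ and
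\[
\sqrt m(s_n(\bu)-1)=\frac{\sqrt m}n\sum_{j}\sum_iu_i^2(x_{ij}^2-1)+\frac{\sqrt m}n\sum_j\sum_{i\ne i'}u_iu_{i'}x_{ij}x_{i'j}.
\]
The first term is $o_\PR(1)$ by Lemma \ref{lem_diag}, because $n\sum_i(\sqrt m\,u_i^2/n)^{3/2}=O(1)$. The second has variance $2(m/n)(1-\sum_iu_i^4)$. This tends to $2(1-y)$, since $m\sum_iu_i^4\le(m^{3/4}\sum_i|u_i|^3)^{4/3}=O(n^{2/3})$. By \eqref{mom} and Lyapunov's theorem, the second term converges to $\mathcal N(0,2(1-y))$. Theorem \ref{thm_joint}(a) and the delta method give (a).

In (b) we have $\sqrt m(s_n(\be_q)-1)/\kappa_n\cond\zeta$, and $y=1$ if $\kappa_n$ is bounded. We conclude in the same way.
\end{proof}

\subsection{Auxiliary results}

\citet[Corollary 3 in the arXiv version]{liv} proved that, for i.i.d.\ centered entries of unit variance, all $k\ge p$ and all small $\varepsilon>0$,
\[
\PR\big(\lambda_{\min}(\bW_k)^{1/2}<\varepsilon(\sqrt{k+1}-\sqrt p)\big)\le(C\varepsilon\log(1/\varepsilon))^{k-p+1}+e^{-ck}.
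\]
The constants depend only on a bound of the form $\sup_t\PR(|x_{11}-t|<a)<b<1$ with $a>0$, which every fixed nondegenerate law satisfies. Letting $\varepsilon\to0$, and then taking $\varepsilon$ small and fixed, gives the following lemma. It does not require \eqref{T}.

\begin{lemma}\label{lem_liv}
There are $K_0,c>0$ such that, for all $k\ge p$ and $\ell=k-p+1$,
\[
\PR(\det\bW_k=0)\le e^{-ck},\qquad
\PR\Big(\lambda_{\min}(\bW_k)<\frac{\ell^2}{K_0(k+1)}\Big)\le2e^{-c\ell}.
\]
\end{lemma}

\section{Proof of Theorem \ref{thm_joint}}\label{sec_proof2}

We assume \eqref{T} from now on. For a given $p$ we consider all sample sizes $k\ge p$ and write
\[
\ell=k-p+1,\qquad \theta=\frac{\ell}{k+1},\qquad \bx=\bx_{k+1}.
\]
The index $k$ is attached to these and to the following quantities only when needed. All estimates are for $\ell$ larger than a constant. The symbol $o(\cdot)$ refers to $\ell\to\infty$ and is uniform in $p$ and in the unit vectors involved.

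We call a random variable $Y$ \emph{negligible} if $\E|Y|=o(\ell^{-1/2})$, and \emph{small} if
\[
\E\min(Y^2,\sqrt\ell\,|Y|)=o(1).
\]
Sums of boundedly many small variables are small, and so is any variable dominated by a small one. Splitting at $|Y|=\sqrt\ell$ shows that $Y$ is small if and only if $Y=Y'+Y''$ with $\E Y'^2=o(1)$ and $Y''$ negligible. A sufficient condition is $\E|Y|^{4/3}=o(\ell^{-1/3})$.

Let $\cF_k=\sigma(\bx_1,\dots,\bx_k)$. Let $\cG_k$ be generated by the symmetric functions of $\bx_1,\dots,\bx_k$ together with $\bx_{k+1},\bx_{k+2},\dots$. The first family increases and the second decreases. Functions of $\bW_k$ are measurable for both. For a unit vector $\bu$ we put
\begin{gather*}
\omega_k=\bu^\top\bG_k\bu,\qquad L_k=\log(\ell\omega_k),\qquad \Delta_k(\bu)=L_k+s_k(\bu)-1,\\
\bA=\theta\bG_k,\qquad \bv=\frac{\ell\,\bG_k\bu}{\sqrt{(k+1)\omega_k}},\qquad \tau=\theta+\tr\bA,\qquad\gamma=\|\bv\|^2\le\ell\|\bA\|,\\
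Z=\bv^\top\bx,\qquad Q=\bx^\top\bA\bx-\tr\bA,\qquad \bar Q=\max(-1,\min(Q,1)).
\end{gather*}
If $\bW_{k+1}$ is invertible, we define
\[
a=(k+1)\frac{(\bu^\top\bG_{k+1}\bx)^2}{\omega_{k+1}},\qquad b=\frac{1-\bx^\top\bG_{k+1}\bx}{\theta}.
\]
Otherwise we set $a=b=1$. Both variables lie in $[0,k+1]$. We also put $\tilde b=b+a/\ell$. For invertible $\bW_{k+1}$ we have $\sum_{j\le k+1}(\bu^\top\bG_{k+1}\bx_j)^2=\omega_{k+1}$ and $\sum_{j\le k+1}\bx_j^\top\bG_{k+1}\bx_j=p$. Exchangeability therefore gives the two identities on which the proof rests:
\begin{equation}\label{exch}
\E[a\mid\cG_{k+1}]=\E[b\mid\cG_{k+1}]=1 .
\end{equation}
If $\bW_k$ is invertible, the Sherman--Morrison formula yields
\begin{equation}\label{sm}
b=\frac1{\tau+Q},\quad \tilde b=\frac1{\tau+Q-Z^2/\ell},\quad a=b\tilde bZ^2,\quad
\frac{\omega_{k+1}}{\omega_k}=1-\frac{bZ^2}\ell=\Big(1+\frac{\tilde bZ^2}\ell\Big)\inv .
\end{equation}
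The next proposition describes the removal of one observation. It is proved in Section \ref{sec_aux}.

\begin{proposition}\label{prop}
For every unit vector $\bu$ there are random variables $R_k,Y_k$ and an $\cF_k$-measurable symmetric matrix $\bN_k(\bu)$, with zero diagonal and $\|\bN_k(\bu)\|_F\lesssim1$, such that:
\begin{enumerate}
\item[(i)] $(\ell+1)(\Delta_k(\bu)-\Delta_{k+1}(\bu))=R_k+Y_k$ with probability $1-O(e^{-c\ell})$;
\item[(ii)] $Y_k$ is small and $\E[Y_k\mid\cF_k]$ is negligible;
\item[(iii)] $\E[R_k\mid\cG_{k+1}]=0$, and $R_k-\bx^\top\bN_k(\bu)\bx$ is small;
\item[(iv)] for all unit vectors $\bu,\bw$,
\[
\E\big|\tr(\bN_k(\bu)\bN_k(\bw))-(1-\theta^2)(\bu^\top\bw)^2\big|+\E\big|\bw^\top\bN_k(\bu)\bw\big|=o(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm_joint}(a)]
Let $\Delta_k,R_k,Y_k,\bN_k$ now denote the linear combinations, with coefficients $c_\nu$, of the quantities belonging to $\bw_1,\dots,\bw_r$. For $k\ge n$ put
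\begin{gather*}
\bC=\sum_\nu c_\nu\bw_\nu\bw_\nu^\top,\qquad \bC'=\sum_\nu c'_\nu\bw_\nu\bw_\nu^\top,\qquad
\lambda_k=\frac{\sqrt m}{\ell+1},\qquad\varepsilon=\frac{\sqrt m}n,\qquad O_k=\bx^\top\bN_k\bx,\\
F_k=e^{\ii\sqrt m\Delta_k},\qquad \phi_j=e^{\ii\varepsilon\bx_j^\top\bC'\bx_j},\qquad
g=\prod_{j\le n}\phi_j,\qquad g_k=\E[g\mid\cG_k].
\end{gather*}
Let $\varphi_k=\E[F_kg]=\E[F_kg_k]$. We have to prove that $\varphi_n=\exp(-\frac pn\tr\bC^2)\,\E g+o(1)$. For fixed $n$, the law of large numbers gives $F_k\to1$ and hence $\varphi_k\to\E g$ as $k\to\infty$.

We write $\alpha_k\approx\alpha_k'$ if $\sum_{k\ge n}|\alpha_k-\alpha_k'|\to0$ as $n\to\infty$. Note that $\ell\ge m\to\infty$, $\sum_{k\ge n}\lambda_k^2\le1$ and $\sum_{k\ge n}\lambda_k\ell^{-1/2}\lesssim1$. Terms of size $o(\lambda_k^2)$, $o(\lambda_k\ell^{-1/2})$ or $O(e^{-c\ell})$ are therefore $\approx0$.

\subsubsection*{Step 1: Taylor expansion}
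By Proposition \ref{prop}, $R_k+Y_k=O_k+S'+S''$ with $\E S'^2=o(1)$ and $S''$ negligible. The function $\rho(t)=e^{\ii t}-1-\ii t$ satisfies $|\rho'(t)|\le\min(2,|t|)$, and so
\[
\big|\rho(\lambda_k(R_k+Y_k))+\tfrac12\lambda_k^2O_k^2\big|
\lesssim\lambda_k|S''|+\lambda_k^2|S'|(|O_k|+|S'|)+\lambda_k^{5/2}|O_k|^{5/2}.
\]
We have $\E|O_k|^{5/2}\lesssim1$ by \eqref{mom}, so the expectation of the right side is $\approx0$. Since $\varphi_k-\varphi_{k+1}=\E[(F_k-F_{k+1})g_k]$, part (i) gives
\begin{equation}\label{taylor}
\varphi_k-\varphi_{k+1}\approx\ii\lambda_k\E[F_{k+1}g_k(R_k+Y_k)]-\tfrac12\lambda_k^2\E[F_{k+1}g_kO_k^2].
\end{equation}
The same decomposition shows that $\E|F_k-F_{k+1}|^2\lesssim\lambda_k^2+\lambda_k\ell^{-1/2}+e^{-c\ell}\lesssim1/\ell$. By H\"older's inequality,
\begin{equation}\label{OF}
\E\big[O_k^2|F_k-F_{k+1}|\big]=o(1).
\end{equation}
Put $\delta_k=|F_k-F_{k+1}|+|g_k-g_{k+1}|\le4$. As $(g_k)$ is a bounded reverse martingale, $\sum_{k\ge n}\E\delta_k^2\lesssim1$. For small variables $S_k=S_k'+S_k''$ we get
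\begin{equation}\label{star}
\sum_{k\ge n}\lambda_k\E[|S_k|\delta_k]\lesssim\Big(\sum_{k\ge n}\lambda_k^2\E S_k'^2\Big)^{1/2}+\sum_{k\ge n}\lambda_k\E|S_k''|\to0 .
\end{equation}

\subsubsection*{Step 2: Calculation of the variance}
We have $\E[O_k^2\mid\cF_k]=2\|\bN_k\|_F^2$, and $F_kg_k$ is $\cF_k$-measurable. By \eqref{OF} and (iv),
\[
\tfrac12\lambda_k^2\E[F_{k+1}g_kO_k^2]\approx\sigma_k\varphi_k,\qquad\text{where }\sigma_k=\lambda_k^2(1-\theta_k^2)\tr\bC^2 .
\]
Moreover, $\max_{k\ge n}\sigma_k\to0$ and $\sum_{k\ge n}\sigma_k=(1-m/n)\tr\bC^2+o(1)=\frac pn\tr\bC^2+o(1)$.

\subsubsection*{Step 3: The first order terms}
By \eqref{star} and (ii), $\lambda_k\E[F_{k+1}g_kY_k]\approx\lambda_k\E[F_kg_k\E[Y_k\mid\cF_k]]\approx0$. By (iii), \eqref{star} and \eqref{OF},
\[
\lambda_k\E[F_{k+1}g_kR_k]=\lambda_k\E[F_{k+1}(g_k-g_{k+1})R_k]\approx\lambda_k\E[F_k(g_k-g_{k+1})O_k].
\]
The variable $g_k$ is the average of $\prod_{j\in J}\phi_j$ over all $J\subset\{1,\dots,k\}$ with $n$ elements. Hence
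\[
g_{k+1}=\Big(1-\frac n{k+1}\Big)g_k+\frac n{k+1}\phi_{k+1}g_k'
\]
with an $\cF_k$-measurable $g_k'$ of modulus at most one. Since $\E[O_k\mid\cF_k]=0$,
\begin{equation}\label{cross}
\lambda_k\big|\E[F_k(g_k-g_{k+1})O_k]\big|\le\frac{n\lambda_k}{k+1}\,\E\big|\E[O_k\phi_{k+1}\mid\cF_k]\big| .
\end{equation}
Split $\bx^\top\bC'\bx=D+O'$ into its diagonal and off-diagonal parts. Then
\[
|\phi_{k+1}-e^{\ii\varepsilon D}-\ii\varepsilon O'|\lesssim\varepsilon|O'|\min(1,\varepsilon|O'|+\varepsilon|D|).
\]
The right side has $L^2$-norm $o(\varepsilon)$, because $\E|O'|^{5/2}+\E|D|\lesssim1$ and $\varepsilon\to0$. Next, $\E[O_kO'\mid\cF_k]=2\tr(\bN_k\bC')$ tends to zero in $L^1$ by (iv). Finally, let
\[
t_i=\big|\E\big[x_{11}(e^{\ii\varepsilon C'_{ii}x_{11}^2}-1)\big]\big|\lesssim|\varepsilon C'_{ii}|^{3/4}\,\E|x_{11}|^{5/2}.
\]
By independence of the coordinates of $\bx$ and $\sum_i|C'_{ii}|\lesssim1$,
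\[
\big|\E[O_ke^{\ii\varepsilon D}\mid\cF_k]\big|\le\sum_{i\ne j}|(\bN_k)_{ij}|t_it_j\le\|\bN_k\|_F\sum_it_i^2\lesssim\varepsilon^{3/2}.
\]
The right side of \eqref{cross} is thus $o(\lambda_k\sqrt m/(k+1))=o(\lambda_k^2)$, uniformly in $k\ge n$.

\subsubsection*{Step 4: Conclusion}
By Steps 2 and 3, relation \eqref{taylor} reads $(1+\sigma_k)\varphi_k\approx\varphi_{k+1}$. As $\sigma_k\ge0$, iteration gives
\[
\varphi_n=\E g\prod_{k\ge n}(1+\sigma_k)\inv+o(1)=\exp\Big(-\frac pn\tr\bC^2\Big)\E g+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_joint}(b)]
Fix a large integer $h$. Let $I$ index the $h$ rows of $\bU$ of smallest norm. Write $\bU_I,\bX_I$ for the rows of $\bU,\bX_n$ with index in $I$, and $\bU_*,\bX_*$ for the remaining rows. Then $\|\bU_I\|_F^2\le hr/p\to0$ and $\bU_*^\top\bU_*\to\bI_r$. We may assume that $\bW_n$ is invertible. Let the columns of $\bO\in\R^{n\times(m+h-1)}$ be an orthonormal basis of $\ker\bX_*$, chosen as a function of $\bX_*$, and put
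\[
\bY=\bX_*^\top(\bX_*\bX_*^\top)\inv\bU_*,\qquad \bV=\bY^\top\bY=\bU_*^\top(\bX_*\bX_*^\top)\inv\bU_* .
\]
Block inversion gives
\begin{equation}\label{block}
\bU^\top\bG_n\bU=\bV+(\bU_I-\bX_I\bY)^\top(\bX_I\bO\bO^\top\bX_I^\top)\inv(\bU_I-\bX_I\bY).
\end{equation}
Apply \eqref{apriori} below in dimension $p-h$, where $\ell=m+h$. After polarization we obtain
\begin{equation}\label{V}
\lim_{h\to\infty}\limsup_{n\to\infty}\PR(\|h\bV-\bI_r\|>\delta)=0\qquad\text{for every }\delta>0 .
\end{equation}

Consider next the variables $a,b$ in dimension $p-h$ with $k=n-1$, so that $\ell=m+h-1$. The squared norm of a row of $\bO$ is distributed as $\ell b/n$. The ratio $Y_{j\nu}^2/V_{\nu\nu}$ is distributed as $a/n$, where $\bu$ is the normalized $\nu$th column of $\bU_*$. Both $\ell b$ and $a$ are at most $\ell\tilde b$, and $\E\tilde b^4\lesssim1$ by Lemma \ref{lem_good}. By a union bound, the maxima over all rows tend to zero in probability as $n\to\infty$.

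On the event $\{\|h\bV-\bI_r\|\le1/2\}$, the matrix $(\bY\bV^{-1/2},\bO)$ thus has orthonormal columns and uniformly small entries. It is independent of $\bX_I$. By Lindeberg's theorem given $\bX_*$, the matrix $\bX_I(\bY\bV^{-1/2},\bO)$ converges in law to a matrix $(\bZ_1,\bZ_2)$ of independent standard normal variables. By \eqref{block}, conditionally on this event,
\[
(h\bV)^{-1/2}\,\bU^\top\bG_n\bU\,(h\bV)^{-1/2}\cond\mathbf\Theta_h:=h\inv\big(\bI_r+\bZ_1^\top(\bZ_2\bZ_2^\top)\inv\bZ_1\big).
\]
The law of $\mathbf\Theta_h$ does not depend on the law of $x_{11}$. For normal entries, $(\bU^\top\bG_n\bU)\inv$ has exactly the stated Wishart law \citep[Theorem 3.2.11]{muirhead}. Together with \eqref{V}, this shows that $\mathbf\Theta_h$ converges to the corresponding inverse Wishart law as $h\to\infty$. For general entries we now let $n\to\infty$ and then $h\to\infty$, using \eqref{V} once more.
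\end{proof}

\subsection{Auxiliary results}\label{sec_aux}

Let $\br_1,\dots,\br_p\in\R^k$ be the rows of $\bX_k$, and let $\bP_i$ be the projection onto the orthogonal complement of the rows other than $\br_i$. If $\bW_k$ is invertible, then $\bP_i$ has rank $\ell$ and
\begin{equation}\label{row}
(\bG_k)_{ii}=1/(\br_i^\top\bP_i\br_i).
\end{equation}
We begin with bounds of the correct order which hold with high probability.

\begin{lemma}\label{lem_good}
There is a constant $K\geq1$ such that the events
\[
\Omega_k=\{\det\bW_k\ne0,\ \|\bA\|\le K/\ell,\ K\inv\le\tau\le K\}\in\cF_k,\qquad\Gamma_k=\Omega_k\cap\{\tilde b\le K\}
\]
satisfy $\PR(\Gamma_k^c)\lesssim e^{-c\ell}$. Moreover, $\E\tilde b^4\lesssim1$ and $\E[(a+b)^21_{\Gamma_k^c}]\lesssim e^{-c\ell}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem_liv}, with probability $1-O(e^{-c\ell})$ all $\bW_j$ with $j\ge k$ are invertible and satisfy $\|\bG_j\|\le K_0(j+1)/\ell_j^2$. This gives the bound on $\|\bA\|$. The Sherman--Morrison formula shows that
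\begin{equation}\label{trace}
0\le\tr\bG_j-\tr\bG_{j+1}\le\|\bG_j\| .
\end{equation}
With $k_*=\max(k,2p)$ we obtain $\tr\bG_k\le\sum_{k\le j<k_*}\|\bG_j\|+p\|\bG_{k_*}\|\lesssim p/\ell$. Hence $\tau\lesssim1$.

If $p\le4\ell$, then $\tau\ge\theta\ge1/5$. Let $p>4\ell$, and call $i$ large if $\bW_k$ is invertible and $\br_i^\top\bP_i\br_i>16\ell$. Fix a set of $\ell$ indices and condition on the other rows. We may assume that these are linearly independent, so that the projection $\bP$ onto their orthogonal complement has rank $2\ell-1$. For $i$ in the set, the variables $\br_i^\top\bP\br_i\ge\br_i^\top\bP_i\br_i$ are conditionally independent with mean $2\ell-1$. So all $\ell$ indices are large with probability at most $8^{-\ell}$. If at least $p/2$ indices are large, then a fraction at least $4^{-\ell}$ of all sets of size $\ell$ consists of large indices. By Markov's inequality this has probability at most $2^{-\ell}$. Otherwise \eqref{row} gives $\tr\bG_k\ge p/(32\ell)$, and so $\tau\ge1/32$. This proves $\PR(\Omega_k^c)\lesssim e^{-c\ell}$.

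For invertible $\bW_k$ let $\bH_k=\bG_k-\bG_k\bu\bu^\top\bG_k/\omega_k\succeq\mathbf 0$. Then $\theta\bH_k=\bA-\bv\bv^\top/\ell$ and $1/\tilde b=\theta(1+\bx^\top\bH_k\bx)$. On $\Omega_k$ we have $\|\theta\bH_k\|\lesssim1/\ell$, and $\theta+\tr(\theta\bH_k)=\tau-\gamma/\ell$ is bounded away from zero. Hence either $\theta$ or $\tr(\theta\bH_k)$ is bounded away from zero. In the second case we apply Lemma \ref{lem_ball}. After enlarging $K$, we get $\PR(\Gamma_k^c)\lesssim e^{-c\ell}$.

Finally, $\bx^\top\bH_k\bx=\max_{\by\perp\bu}(2\by^\top\bx-\by^\top\bW_k\by)$ decreases when columns are added to $\bX_k$. Add $\ell'-\ell$ columns which are independent of $\bx$, and apply the last bound to the enlarged sample. This gives
\[
\PR(\det\bW_k\ne0,\ \tilde b>K\ell'/\ell)\lesssim e^{-c\ell'}\qquad\text{for all integers }\ell'\ge\ell .
\]
The singular event contributes at most $(2k+2)^4e^{-ck}$ to $\E\tilde b^4$. Hence $\E\tilde b^4\lesssim1$. The last claim follows from $a+b\le\ell\tilde b$ and the Cauchy--Schwarz inequality.
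\end{proof}

On $\Omega_k$, Lemma \ref{lem_qf} applies to $Z$ and $Q$, conditionally on $\cF_k$. For variables which are $O(1+Z^2)$, we may exchange $1_{\Omega_k}$ and $1_{\Gamma_k}$ at a cost of $O(e^{-c\ell})$ in $L^1$, by \eqref{mom} and H\"older's inequality. We do so without further comment. Put $\eta=|\tau-1|+|\bar Q|$. On $\Gamma_k$ we have $b\le\tilde b\le K$, and \eqref{sm} gives $b=\tau\inv-\tau^{-2}Q+\tau^{-2}bQ^2$. Distinguishing the cases $|Q|\le1$ and $|Q|>1$, we find that on $\Gamma_k$
\begin{equation}\label{expb}
b=\frac1\tau+O(|\bar Q|),\qquad 1-b=\tau-1+\bar Q+O(\eta^2),\qquad 0\le\tilde b-b\lesssim\min(1,Z^2/\ell).
\end{equation}
The next lemma shows that the identities \eqref{exch} force $\tau$ and $\gamma$ to be close to one.

\begin{lemma}\label{lem_conc}
The variables $(1+Z^2)\eta^21_{\Omega_k}$ and $(\gamma-1)^21_{\Omega_k}$ are negligible, and $(1+Z^2)\eta1_{\Omega_k}$ is small.
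\end{lemma}

\begin{proof}
Let $\chi(t)=\max(-K,\min(t,K))$. By \eqref{exch}, $\E[\chi(\tau_{k+1}-1)(b-1)]=0$. On $\Omega_k$ we have $|\tau_{k+1}-\tau_k|\lesssim1/\ell$, by \eqref{trace} and $1\le\theta_{k+1}/\theta_k\le1+1/\ell$. With Lemma \ref{lem_good}, this yields $\E[(\tau-1)(b-1)1_{\Gamma_k}]=O(1/\ell)$. Inserting the first relation in \eqref{expb}, we get
\[
\E[(\tau-1)^21_{\Omega_k}]\lesssim\ell\inv+\E[|\tau-1||\bar Q|1_{\Omega_k}].
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem_qf}(b), $(\tau-1)^21_{\Omega_k}$ is negligible. Hence so is $(1+Z^2)\eta^21_{\Omega_k}$.

By Lemma \ref{lem_qf}(a), the part of $(\tau-1)Z^21_{\Omega_k}$ on $\{Z^2>\ell\}$ is negligible. The part on $\{Z^2\le\ell\}$ has second moment $o(\ell^{1/2})\,\E[(\tau-1)^21_{\Omega_k}]=o(1)$. Together with Lemma \ref{lem_qf}(c), this shows that $(1+Z^2)\eta1_{\Omega_k}$ is small.

We turn to $\gamma$. On $\Gamma_k$, the Sherman--Morrison formula gives
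\[
\gamma_{k+1}=\big(1+O(1/\ell)\big)\big(1+\tilde bZ^2/\ell\big)\,\|\bv-bZ\bA\bx\|^2 .
\]
Here $b\|\bA\bx\|^2\le\|\bA\|\,b\,\bx^\top\bA\bx\le K/\ell$. The linear form $V=\ell\,\bv^\top\bA\bx$ has a coefficient vector of bounded norm. Expanding the square, we obtain on $\Gamma_k$
\[
|\chi(\gamma_{k+1}-1)-(\gamma_k-1)|\lesssim\min\big(1,(1+Z^2+V^2)/\ell\big).
\]
We have $\E[\chi(\gamma_{k+1}-1)(a-1)]=0$ by \eqref{exch}, and $a\lesssim Z^2$ on $\Gamma_k$. Lemmas \ref{lem_good} and \ref{lem_qf}(a) now give $\E[(\gamma-1)(a-1)1_{\Gamma_k}]=o(\ell^{-1/2})$. By \eqref{sm} and \eqref{expb}, $|a-Z^2|\lesssim Z^2\eta+Z^2\min(1,Z^2/\ell)$ on $\Gamma_k$. Since $\E[Z^2\mid\cF_k]=\gamma\le K$ on $\Omega_k$, the number $d=\E[(\gamma-1)^21_{\Omega_k}]$ satisfies
\[
d=\E[(\gamma-1)(Z^2-1)1_{\Omega_k}]\lesssim o(\ell^{-1/2})+d^{1/2}\big(\E[Z^2\eta^21_{\Omega_k}]\big)^{1/2}.
\]
Thus $d=o(\ell^{-1/2})$.
\end{proof}

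\begin{lemma}\label{lem_incr}
Let $Y_k=\{(\ell+1)(L_k-L_{k+1})-(a-b)\}1_{\Gamma_k}$. Then $Y_k$ and $a-b-(Z^2-\gamma)1_{\Omega_k}$ are small, and $\E[Y_k\mid\cF_k]$ is negligible. Moreover,
\begin{equation}\label{apriori}
\E\min(1,|L_k|)\lesssim\ell^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta=\tilde bZ^2$. On $\Gamma_k$, formula \eqref{sm} gives $a-b=b(\beta-1)$ and
\[
(\ell+1)(L_k-L_{k+1})=(\ell+1)\log\Big(1+\frac{\beta-1}{\ell+1}\Big)=\beta-1+O\Big((1+Z^2)\min\Big(1,\frac{1+Z^2}\ell\Big)\Big).
\]
Thus $Y_k-(1-b)(\beta-1)1_{\Gamma_k}$ is negligible by Lemma \ref{lem_qf}(a). By \eqref{expb},
\begin{equation}\label{beta}
|1-b|\lesssim\eta,\qquad|\beta-Z^2|\lesssim Z^2\eta+Z^2\min(1,Z^2/\ell)\qquad\text{on }\Gamma_k .
\end{equation}
Using \eqref{expb} again and Lemma \ref{lem_conc}, we conclude that
\begin{equation}\label{Y}
Y_k-(\tau-1+\bar Q)(Z^2-1)1_{\Omega_k}\quad\text{is negligible.}
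\end{equation}
So $Y_k$ is small by Lemma \ref{lem_conc}. By Lemma \ref{lem_qf}(c), $\E[Y_k\mid\cF_k]$ equals $(\tau-1)(\gamma-1)1_{\Omega_k}$ up to a negligible term. This product is negligible by Lemma \ref{lem_conc}. The claim on $a-b$ follows from $a-b=b(\beta-1)$, \eqref{beta} and Lemmas \ref{lem_good} and \ref{lem_conc}.

For fixed $p$ we have $L_j\to0$ almost surely as $j\to\infty$. Hence, on $\bigcap_{j\ge k}\Gamma_j$,
\[
L_k=\sum_{j\ge k}\frac{a_j-b_j}{\ell_j+1}+\sum_{j\ge k}\frac{Y_j}{\ell_j+1}.
\]
The variables $a_j-b_j$ are $\cG_j$-measurable, so they are reverse martingale differences by \eqref{exch}. They satisfy $\E|a_j-b_j|^{4/3}\lesssim1$ by \eqref{mom} and Lemma \ref{lem_good}. By the von Bahr--Esseen inequality for martingales, the first series has $L^{4/3}$-norm $\lesssim(\sum_{j\ge k}\ell_j^{-4/3})^{3/4}\lesssim\ell^{-1/4}$. By \eqref{Y}, Lemma \ref{lem_conc} and the Cauchy--Schwarz inequality, $\E|Y_j|\lesssim\ell_j^{-1/4}$. So the second series has $L^1$-norm $O(\ell^{-1/4})$.
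\end{proof}

It remains to show that the only large coordinates of $\bv$ are those inherited from $\bu$. A union bound over the coordinates is not available, since $\ell$ may be much smaller than $\log p$.

\begin{lemma}\label{lem_deloc}
We have $\E\big[1_{\Omega_k}\sum_{i=1}^p|v_i^2-\theta u_i^2|^{3/2}\big]\lesssim\ell^{-1/4}$.
\end{lemma}

\begin{proof}
We first bound the moments of $h_i=\ell(\bG_k)_{ii}$. By \eqref{row} and Lemma \ref{lem_ball}, there is $K_1\ge1$ with $\PR(\ell_j(\bG_j)_{ii}>K_1)\lesssim e^{-c\ell_j}$ for all $j$. The events
\[
\mathcal E=\bigcap_{j\ge k}\big(\Omega_j\cap\{b_j\le K\}\big),\qquad\Omega^*=\Omega_k\cap\{\PR(\mathcal E\mid\cF_k)\ge3/4\}
\]
do not depend on $\bu$. Their complements have probability $O(e^{-c\ell})$ by Lemma \ref{lem_good} and Markov's inequality. Fix $k'>k$, put $\ell'=\ell_{k'}$, and form $Z_j$ with the vector $\be_i$ in place of $\bu$. By \eqref{mom} and Markov's inequality, each of the events
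\[
\big\{Z_j^21_{\Omega_j}\le\ell_j/(2K)\text{ for all }j\ge k\big\},\qquad
\Big\{\sum_{k\le j<k'}Z_j^21_{\Omega_j}/\ell_j\le16K\log(\ell'/\ell)\Big\}
\]
has probability at least $7/8$ given $\cF_k$. For the first event we used that $\sum_{j\ge k}\ell_j^{-5/4}=o(1)$. On the intersection of these events with $\mathcal E$, the last identity in \eqref{sm} gives $(\bG_{k'})_{ii}\ge(\ell/\ell')^{C}(\bG_k)_{ii}$ with $C=32K^2$. On $\Omega^*$ this intersection has conditional probability at least $1/2$. Therefore
\[
\PR\big(\Omega^*,\ h_i>K_1(\ell'/\ell)^C\big)\le2\,\PR(\ell'(\bG_{k'})_{ii}>K_1)\lesssim e^{-c\ell'}.
\]
It follows that $\E[h_i^s1_{\Omega^*}]\le C_s$ for every $s>0$.

By \eqref{row}, $1/h_i=1+Q_i$ with $Q_i=\br_i^\top(\bP_i/\ell)\br_i-1$. Hence $|h_i^2-1|\lesssim(1+h_i^2)\min(1,|Q_i|)$. Lemma \ref{lem_qf}(b), applied to the matrix $\bP_i/\ell$, and the Cauchy--Schwarz inequality give
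\begin{equation}\label{hi}
\E[|h_i^2-1|1_{\Omega^*}]\lesssim\ell^{-1/4}.
\end{equation}

Let $\bX_{(i)}$ and $\bu_{(i)}$ be $\bX_k$ and $\bu$ without the $i$th row, and put $\by_i=\bX_{(i)}^\top(\bX_{(i)}\bX_{(i)}^\top)\inv\bu_{(i)}$. Block inversion gives
\[
(\bG_k\bu)_i=(\bG_k)_{ii}(u_i-\br_i^\top\by_i),\qquad
\omega_k=\|\by_i\|^2+(\bG_k)_{ii}(u_i-\br_i^\top\by_i)^2\ge\|\by_i\|^2 .
\]
Let $\zeta_i=\br_i^\top\by_i/\|\by_i\|$, and $\zeta_i=0$ where this is undefined. Since $\by_i$ is independent of $\br_i$, \eqref{mom} shows that $\E|\zeta_i|^s\le C_s$ for $s<3$. The two identities yield
\[
|v_i-h_i\sqrt\theta\,e^{-L_k/2}u_i|\le h_i|\zeta_i|k^{-1/2}.
\]
On $\Omega_k$ the sum in the lemma is bounded by a constant. By \eqref{apriori}, we may therefore restrict to $\Omega^*\cap\{|L_k|\le1\}$. There,
\[
|v_i^2-\theta u_i^2|\lesssim u_i^2(|h_i^2-1|+|L_k|)+\frac{h_i^2|u_i\zeta_i|}{\sqrt k}+\frac{h_i^2\zeta_i^2}{k}=:t_{i1}+t_{i2}+t_{i3}.
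\]
As the left side is bounded, its power $3/2$ is $\lesssim t_{i1}+t_{i2}^{3/2}+t_{i3}^{5/4}$. We sum over $i$ and take expectations on this event. The first term contributes $O(\ell^{-1/4})$ by \eqref{hi} and \eqref{apriori}. By H\"older's inequality, the other two contribute at most constant multiples of $k^{-3/4}\sum_i|u_i|^{3/2}\le k^{-1/2}$ and $pk^{-5/4}\le k^{-1/4}$. Since $k\ge\ell$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Take $Y_k$ from Lemma \ref{lem_incr} and, with $s_k=s_k(\bu)$, put
\[
R_k=a-b+(\ell+1)(s_k-s_{k+1}),\qquad\bM(\bu)=(\bv\bv^\top-\theta\bu\bu^\top)1_{\Omega_k}.
\]
Let $\bN_k(\bu)$ be the off-diagonal part of $\bM(\bu)$. Then (i) holds on $\Gamma_k$, and (ii) is contained in Lemma \ref{lem_incr}. The identity $\E[R_k\mid\cG_{k+1}]=0$ follows from \eqref{exch} and $\E[s_k\mid\cG_{k+1}]=s_{k+1}$.

We have $s_k-s_{k+1}=(s_k-(\bu^\top\bx)^2)/(k+1)$, and $s_k-1$ is small by \eqref{vbe}. Hence $(\ell+1)(s_k-s_{k+1})-\theta(1-(\bu^\top\bx)^2)1_{\Omega_k}$ is small. By Lemma \ref{lem_incr}, $R_k$ differs by a small variable from
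\[
\bx^\top\bM(\bu)\bx-\tr\bM(\bu)=\bx^\top\bN_k(\bu)\bx+\sum_iM_{ii}(x_{i,k+1}^2-1).
\]
Apply Lemma \ref{lem_diag} given $\cF_k$, with $t_i=M_{ii}/\sqrt\ell$. Since $\E\sum_i|t_i|^{3/2}\lesssim1/\ell$ by Lemma \ref{lem_deloc}, the last sum is small. This proves (iii).

Lemma \ref{lem_deloc} also gives $\E\|\bM(\bu)-\bN_k(\bu)\|_F^2=o(1)$. By boundedness, it suffices to prove (iv) for $\bM$ and in probability. By \eqref{apriori} and Lemma \ref{lem_conc}, both $\ell\,\bu^\top\bG_k\bu=e^{L_k}$ and $\ell^3(k+1)\inv\bu^\top\bG_k^2\bu=\gamma e^{L_k}$ tend to one in probability, uniformly in $\bu$. Write $\bv(\bu)$ for the vector $\bv$ belonging to $\bu$. Polarization gives
\[
\bv(\bu)^\top\bw=\sqrt\theta\,\bu^\top\bw+o_\PR(1),\qquad\bv(\bu)^\top\bv(\bw)=\bu^\top\bw+o_\PR(1).
\]
Consequently $\bw^\top\bM(\bu)\bw=o_\PR(1)$ and $\tr(\bM(\bu)\bM(\bw))=(1-2\theta^2+\theta^2)(\bu^\top\bw)^2+o_\PR(1)$.
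\end{proof}

\section{Conclusions}\label{sec_concl}

Under the tail condition \eqref{T}, the fluctuations of finitely many entries of the sample precision matrix are now known for every $p\le n$ and every population covariance matrix. The condition cannot be weakened in the uniform approximation \eqref{main}. For heavier tails, the bias found in Section \ref{sec_proof1} suggests that a limit theorem requires a centering which depends on the law of the data. We have not determined this centering. We have also not addressed rates of convergence, or the joint behavior of a growing number of entries, which would be needed for simultaneous inference.

\begin{small}
\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem[Bai et~al.(2007)]{bmp}
Bai, Z.~D., Miao, B.~Q. and Pan, G.~M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35, 1532--1572.

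\bibitem[Bai and Silverstein(2004)]{bs}
Bai, Z.~D. and Silverstein, J.~W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32, 553--605.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cipolloni and Erd\H{o}s(2020)]{ce}
Cipolloni, G. and Erd\H{o}s, L. (2020). Fluctuations for differences of linear eigenvalue statistics for sample covariance matrices. \emph{Random Matrices Theory Appl.} 9, 2050006.

\bibitem[Derezi\'nski and Warmuth(2018)]{dw}
Derezi\'nski, M. and Warmuth, M.~K. (2018). Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.} 19. arXiv:1806.01969.

\bibitem[D\"ornemann and Dette(2022)]{dd22}
D\"ornemann, N. and Dette, H. (2022). Fluctuations of the diagonal entries of a large sample precision matrix. arXiv:2211.00474.

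\bibitem[D\"ornemann and Dette(2023)]{dd23}
D\"ornemann, N. and Dette, H. (2023). A CLT for the difference of eigenvalue statistics of sample covariance matrices. arXiv:2306.09050.

\bibitem[Li et~al.(2026)]{llxz}
Li, Y., Liu, Z., Xie, J. and Zhou, W. (2026). The logarithmic law of sample correlation matrices. arXiv:2603.19800.

\bibitem[Li et~al.(2024)]{lpxz}
Li, Y., Pan, G., Xie, J. and Zhou, W. (2024). Necessary and sufficient condition for CLT of linear spectral statistics of sample correlation matrices. arXiv:2409.12536.

\bibitem[Livshyts(2021)]{liv}
Livshyts, G.~V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding. \emph{J. Anal. Math.} 145, 257--306. arXiv:1811.07038.

\bibitem[Mar\v{c}enko and Pastur(1967)]{mp}
Mar\v{c}enko, V.~A. and Pastur, L.~A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 457--483.

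\bibitem[Muirhead(1982)]{muirhead}
Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[O'Rourke et~al.(2014)]{ors}
O'Rourke, S., Renfrew, D. and Soshnikov, A. (2014). Fluctuations of matrix entries of regular functions of sample covariance random matrices. \emph{Theory Probab. Appl.} 58. arXiv:1106.0320.

\bibitem[Pan and Zhou(2008)]{pz}
Pan, G.~M. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. \emph{Ann. Appl. Probab.} 18, 1232--1270.

\bibitem[Petrov(1995)]{petrov}
Petrov, V.~V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

\bibitem[Tao and Vu(2010)]{tv}
Tao, T. and Vu, V. (2010). Random matrices: the distribution of the smallest singular values. \emph{Geom. Funct. Anal.} 20, 260--297.

\bibitem[Vershynin(2018)]{ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

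\bibitem[Yang(2020)]{yang}
Yang, F. (2020). Linear spectral statistics of eigenvectors of anisotropic sample covariance matrices. arXiv:2005.00999.

\bibitem[Yin and Zhou(2023)]{yz}
Yin, Y. and Zhou, W. (2023). Limiting behavior of bilinear forms for the resolvent of sample covariance matrices under elliptical distribution with applications. arXiv:2312.16373.

\end{thebibliography}
\end{small}

\appendix
\section{Details on quadratic forms in heavy-tailed variables}\label{app}

In this appendix, $\bx=(x_i)$ is a vector of arbitrary length whose coordinates are independent copies of $x_{11}$, and \eqref{T} holds. All other vectors and matrices are nonrandom unless stated otherwise. For martingale differences $d_i$ and $s\ge2$, Burkholder's inequality gives $\|\sum_id_i\|_{L^s}^2\le C_s\sum_i\|d_i\|_{L^s}^2$. Applying it once and twice, respectively, we obtain for $2\le s<3$ and every matrix $\bN$ with zero diagonal
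\begin{equation}\label{mom}
\E|\bv^\top\bx|^s\le C_s\|\bv\|^s,\qquad\E|\bx^\top\bN\bx|^s\le C_s\|\bN\|_F^s .
\end{equation}
The words negligible and small are used as in Section \ref{sec_proof2}.

\begin{lemma}\label{lem_qf}
Fix $K$. Let $\|\bv\|,\|\bw\|\le K$, and let $\bA\succeq\mathbf 0$ satisfy $\tr\bA\le K$ and $\|\bA\|\le K/\ell$. Put $Z=\bv^\top\bx$, $Q=\bx^\top\bA\bx-\tr\bA$ and $\bar Q=\max(-1,\min(Q,1))$. The following statements hold uniformly as $\ell\to\infty$.
\begin{enumerate}
\item[(a)] $(1+Z^2)\min(1,(\bw^\top\bx)^2/\ell)$ is negligible.
\item[(b)] $(1+Z^2)\bar Q^2$ is negligible.
\item[(c)] $(1+Z^2)\bar Q$ is small, and $|\E\bar Q|+|\E[Z^2\bar Q]|=o(\ell^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A truncation which preserves the mean.} By \eqref{T}, $\mu=\E[x_1;|x_1|>\sqrt\ell]=o(1/\ell)$. Fix $K'$ such that $x_1$ lies in each of $(0,K']$ and $[-K',0)$ with positive probability. Mark the index $i$ if $|x_i|>\sqrt\ell$. If $|x_i|\le K'$ and $\mu x_i<0$, mark it according to an independent coin. The success probability of the coin is $O(|\mu|)$ and is chosen so that $\E[x_i;\,i\text{ marked}]=0$. Write $\bx=\bx'+\bx''$, where $\bx''$ contains the marked coordinates and $\bx'$ the others. Each of these vectors has i.i.d.\ centered coordinates, and \eqref{T} gives
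\[
|x_i'|\le\sqrt\ell,\qquad\mu_4:=1+\E x_i'^4=o(\ell^{1/2}),\qquad\E x_i''^2=o(\ell^{-1/2}).
\]
Given the marks and $\bx''$, the coordinates of $\bx'$ are still independent and centered. Their absolute moments are at most twice the unconditional ones. Put $Z'=\bv^\top\bx'$, $Z''=\bv^\top\bx''$ and $Q'=\bx'^\top\bA\bx'-\E\,\bx'^\top\bA\bx'$. Then $\E Z'^4=o(\ell^{1/2})$, and $Z''^2$ is negligible.

\emph{Proof of (a).} The variable $Z^2\min(1,Z^2/\ell)\lesssim Z'^4/\ell+Z''^2$ is negligible, and the same holds with $\bw^\top\bx$ in place of $Z$. The product $Z^2\min(1,(\bw^\top\bx)^2/\ell)$ is at most the sum of these two variables. Also $\E(\bw^\top\bx)^2/\ell\lesssim1/\ell$.

\emph{The truncated variables.} We claim that
\begin{equation}\label{trunc}
(1+Z'^2)Q'^2\text{ is negligible},\qquad Z'^2Q'\text{ is small},\qquad\E[Z'^2Q']=o(\ell^{-1/2}).
\end{equation}
The last statement follows from $|\E[Z'^2Q']|\lesssim\bv^\top\bA\bv+\mu_4\sum_iA_{ii}v_i^2\lesssim\mu_4/\ell$. For the others, write $Q'=D+O$ with $O=\bx'^\top\bA_0\bx'$, where $\bA_0$ is the off-diagonal part of $\bA$. We have $\tr\bA_0^2\lesssim\ell\inv$ and $\tr\bA_0^4\lesssim\ell^{-3}$. By decoupling \citep[Theorem 6.1.1]{ver}, $\E O^4\lesssim\E(\tilde\bx'^\top\bA_0\bx')^4$ with an independent copy $\tilde\bx'$ of $\bx'$. Hence
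\[
\E O^4\lesssim\E\|\bA_0\bx'\|^4+\mu_4\sum_i\E(\bA_0\bx')_i^4\lesssim(\tr\bA_0^2)^2+\mu_4^2\tr\bA_0^4\lesssim\ell^{-2}.
\]
H\"older's inequality gives $\E[(1+Z'^2)O^2]\lesssim\ell^{-3/4}$ and $\E|Z'^2O|^{4/3}=o(\ell^{-1/3})$. This settles the contribution of $O$.

Next write $D=\sum_id_i$ and $Z'=\sum_iz_i$, with $d_i=A_{ii}(x_i'^2-\E x_i'^2)$ and $z_i=v_ix_i'$. The three sums
\[
\sum_i\E d_i^2,\qquad\sum_i\E[d_i^2z_i^2],\qquad\sum_i\E[|d_i|z_i^2]
\]
are $O(\mu_4/\ell)=o(\ell^{-1/2})$. Thus $\E[(1+Z'^2)D^2]\le\sum_i\E[d_i^2z_i^2]+(1+3\E Z'^2)\E D^2=o(\ell^{-1/2})$. We expand
\[
Z'^2D=\sum_id_iz_i^2+2\sum_{i\ne j}(d_iz_i)z_j+\sum_{i\ne j}d_iz_j^2+\sum_{i,j,l\text{ distinct}}d_iz_jz_l .
\]
The first sum is negligible, and the last has second moment $\lesssim\E D^2=o(1)$. If $f_i$ and $g_i$ are functions of $x_i'$, centering and orthogonality give
\[
\E\Big(\sum_{i\ne j}f_ig_j\Big)^2\lesssim[f]\,[g],\qquad\text{where }[f]=\sum_i\E f_i^2+\Big(\sum_i|\E f_i|\Big)^2 .
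\]
We have $[z]\lesssim1$, $[z^2]\lesssim\mu_4$ and $[d]+[dz]=o(\ell^{-1/2})$. The two middle sums therefore have second moment $o(1)$. This proves \eqref{trunc}.

\emph{Removing the truncation.} We have
\[
Q-Q'=2\bx'^\top\bA\bx''+\bx''^\top\bA\bx''-\E\,\bx''^\top\bA\bx'' .
\]
Conditioning on the marks and on $\bx''$ gives
\[
\E[(1+Z'^2)\bx''^\top\bA\bx'']=o(\ell^{-1/2}),\qquad\E(\bx'^\top\bA\bx'')^2\lesssim\E\|\bA\bx''\|^2=o(\ell^{-3/2}).
\]
By the Cauchy--Schwarz inequality, $(1+Z'^2)|Q-Q'|$ is negligible. Now $\bar Q^2\le Q'^2+2|Q-Q'|$ and $Z^2\le2Z'^2+2Z''^2$, so (b) follows from \eqref{trunc}. Finally, $|\bar Q-Q'|\le|Q-Q'|+Q'^2$ and
\[
|Z^2\bar Q-Z'^2Q'|\le Z'^2|\bar Q-Q'|+Z'^2\bar Q^2+2Z''^2 .
\]
Hence $\bar Q-Q'$ and $Z^2\bar Q-Z'^2Q'$ are negligible. Part (c) follows from \eqref{trunc} and $\E Q'=0$.
\end{proof}

\begin{lemma}\label{lem_diag}
There is a function $\psi$ with $\psi(\delta)\to0$ as $\delta\to0$ and the following property. If $\max_i|t_i|\le\delta$, then $\sum_it_i(x_i^2-1)=S'+S''$ with $\E S'^2+\E|S''|\le\psi(\delta)\sum_i|t_i|^{3/2}$.
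\end{lemma}

\begin{proof}
Let $\xi=x_1^2-1$. By \eqref{T}, $\E[\xi^2;|\xi|\le M]=o(M^{1/2})$ and $\E[|\xi|;|\xi|>M]=o(M^{-1/2})$ as $M\to\infty$. Split $x_i^2-1$ at $M=1/|t_i|$ and center both parts. Let $S'$ collect the bounded parts and $S''$ the others.
\end{proof}

\begin{lemma}\label{lem_ball}
There are $c,C>0$ such that $\PR(\bx^\top\bA\bx\le c\tr\bA)\le C\exp(-c\tr\bA/\|\bA\|)$ for every nonzero $\bA\succeq\mathbf 0$.
\end{lemma}

\begin{proof}
Choose $K'$ with $\PR(|x_1|\le K')\ge3/4$ and $\Var(x_1\mid|x_1|\le K')\ge1/2$, and let $J=\{i:|x_i|\le K'\}$. By Hoeffding's inequality, $\sum_{i\in J}A_{ii}\ge\tr\bA/2$ outside an event of probability at most $\exp(-\tr\bA/(8\|\bA\|))$. Condition on such a set $J$ and on the coordinates outside $J$. Then $f=\|\bA^{1/2}\bx\|$ is a convex, $\|\bA\|^{1/2}$-Lipschitz function of independent bounded variables, and $\E f^2\ge\tr\bA/4$. By Talagrand's convex concentration inequality, $f-(\E f^2)^{1/2}$ has sub-Gaussian tails on the scale $\|\bA\|^{1/2}$. This gives the claim.
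\end{proof}

\end{document}
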